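\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Learning curves for PCA with missing data:\\
Split each sample, then differentiate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a missing rate $m$ cost principal component analysis exactly a factor $1-m$ in signal-to-noise ratio? Ipsen and Hansen (2019) obtained this rule by a replica calculation. Existing rigorous treatments estimate the resolvent of the masked, non-Gaussian noise along a fixed direction. Here we give a short proof that needs no such estimate. Splitting each sample along its own observed part of the signal exposes a Gaussian score that is exactly independent of the remaining noise. The learning curve is then the logarithmic derivative of a largest eigenvalue, and one inequality gives it below, at and above the phase transition. The only random matrix inputs are the Marchenko--Pastur law and the limiting norm of a pure noise matrix.
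\end{abstract}

\section{Introduction}
Principal component analysis (PCA), which goes back to \citet{pearson} and \citet{hotelling}, estimates a signal direction by the direction of largest sample variance. Its accuracy is usually studied in the model
\[
x_n=\sqrt S\,z_n a+\epsilon_n,\qquad z_n\sim\mathcal N(0,1),\qquad \epsilon_n\sim\mathcal N(0,I_D),\qquad n=1,\dots,N,
\]
with all variables independent. The unit vector $a\in\mathbb R^D$ is the signal direction and $S$ is the signal-to-noise ratio. Since PCA ignores an overall scale, the noise variance has been set to one. A unit estimate $\hat a$ is scored by the overlap $R^2=(\hat a\cdot a)^2$.

When $N,D\to\infty$ with $N/D\to\alpha$, the mean overlap of PCA tends to the learning curve
\begin{equation}\label{eq:one}
\rho_\alpha(S)=
\begin{cases}
0 & \alpha S^2<1,\\[1mm]
\dfrac{\alpha S^2-1}{S+\alpha S^2} & \alpha S^2\ge 1.
\end{cases}
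\end{equation}
This curve was found in statistical mechanics \citep{biehl,hoyle} and later treated by random matrix methods \citep{paul,nadler,bgn12}. The onset of learning at $\alpha S^2=1$ accompanies the eigenvalue transition of \citet{bbp}.

\section{Earlier work on incomplete data}
Suppose that each entry of each sample is lost independently with probability $m$. \citet{ipsen} argued that Eq.~\eqref{eq:one} survives with $S$ replaced by $(1-m)S$, and that replacing $N$ by $(1-m)N$ gives the wrong curve. Their derivation uses replica symmetry and a self-averaging assumption, so it is heuristic.

Rigorous results of this form are in fact older. \citet[Theorem~2.4]{nadakuditi} treated a low-rank matrix with missing entries as a reduced signal, plus masked noise, plus a small perturbation. The closest work is that of \citet[Corollary~2.2]{dls16}, who prove the overlap formula when $\|a\|_\infty$ is at most $D^{-1/2}$ times a power of $\log D$. For Gaussian scores, \citet{dls20} relax this to $\|a\|_\infty\sqrt{\log D}\to0$. More recently, \citet{cheng} studied signals carried by a fixed number of features, and \citet{gjolbye} studied partial least squares, using resolvent forms, a Gaussian comparison and a separate argument below the threshold.

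The main obstacle is that masked noise is not rotation invariant, so its component along $a$ is not independent of the rest. \citet{dls16} overcome this by adapting the deterministic equivalents of \citet{bmp} to resolvent forms in fixed directions, moving the spectral parameter from the complex plane to the real axis, and then following the singular vector analysis of \citet{bgn12}. They note that their proof is essentially no easier for uniform missingness than in general. For the Gaussian model above, all three steps can be avoided.

\section{Extending the Gaussian argument to missing data}
Let $s_n\in\{0,1\}^D$ mark the observed entries of sample $n$. The $s_{nd}$ are independent of each other and of the data, and equal $1$ with probability $p=1-m$. The estimator analyzed by \citet{ipsen}, namely the ground state of their partition function, is
\[
\hat a\in\mathop{\arg\max}_{\|v\|=1}\ \sum_{n=1}^N\big(v\cdot(s_n\odot x_n)\big)^2,
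\]
where $\odot$ is the entrywise product. Ties may be broken in any way.

\begin{theorem}
Fix $S\ge0$ and $0\le m<1$, and put $S(m)=(1-m)S$. Let $N,D\to\infty$ with $N/D\to\alpha\in(0,\infty)$, and let the signal directions satisfy $m\|a\|_\infty^2\to0$. Then, in probability and in mean,
\begin{equation}\label{eq:two}
R^2\longrightarrow\rho_\alpha(S(m))=
\begin{cases}
0 & \alpha S(m)^2<1,\\[1mm]
\dfrac{\alpha S(m)^2-1}{S(m)+\alpha S(m)^2} & \alpha S(m)^2\ge 1.
\end{cases}
\end{equation}
\end{theorem}

The complete proof is in Appendix~A. It has two ideas.

The first is to split sample $n$ along $s_n\odot a$, the part of the signal that this sample sees. Given the mask, the noise is isotropic Gaussian on the observed features. Its score in that direction is therefore standard normal and independent of the remainder. Although the direction changes from sample to sample, every remainder is exactly orthogonal to $a$. After averaging the directions, the data matrix is a noise matrix orthogonal to $a$, plus one independent column of variance $\tau=1+S(m)$ along $a$.

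The second is to stretch the data along $a$. This changes only $\tau$, and the response of the largest eigenvalue measures the overlap. If $L(\tau)$ is the limit of that eigenvalue, then
\[
R^2\longrightarrow\frac{d\log L}{d\log\tau}.
\]
No formula for the eigenvector and no spectral gap are needed.

\section{The condition on the signal and its relevance}\label{sec:condition}
The condition $m\|a\|_\infty^2\to0$ is empty for complete data. Otherwise it says that no single feature carries a fixed share of the signal. No rate is required, and a uniformly random direction satisfies it almost surely.

\citet{ipsen} do not list this condition, but their self-averaging step uses it. For unit vectors $v$ and $v'$,
\[
\E\big[(v\cdot(s_n\odot a))\,(v'\cdot(s_n\odot a))\big]
=p^2(v\cdot a)(v'\cdot a)+mp\sum_{d=1}^D v_dv'_da_d^2 .
\]
Their calculation keeps only the first term. The maximum of the second over $v$ and $v'$ is $mp\|a\|_\infty^2$, so our condition says precisely that the discarded term is uniformly small.

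Nor can the condition be dropped. We show at the end of Appendix~A that for $a=(1,0,\dots,0)$ the limit is $\rho_\alpha(S)$ for every $m<1$. With $\alpha=1$, $S=2$ and $m=1/2$ this is $1/2$, whereas Eq.~\eqref{eq:two} would give $0$.

\section{Results}
The proof accounts for the two phenomena reported by \citet{ipsen}.

\medskip\noindent\textbf{Reduced signal-to-noise ratio}\\
Along $a$, masking multiplies the signal amplitude by $p$, because the observed signal entries add coherently. It multiplies the noise amplitude by $\sqrt p$, because the observed noise entries are independent. The variance ratio becomes $p^2S/p=S(m)$. The two factors appear in Eqs.~\eqref{eq:noise} and~\eqref{eq:signal}.

\medskip\noindent\textbf{Phase transition}\\
The limiting overlap is positive exactly when $\alpha(1-m)^2S^2>1$. A reduction of the sample size to $(1-m)N$ would instead give the condition $\alpha(1-m)S^2>1$. Up to and including the threshold, the overlap vanishes because $L$ has zero slope.

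\section{Discussion}
Several ingredients of the proof are known. Separating the signal column from the noise is how \citet{paul} and \citet{nadler} treat complete Gaussian data. The rank-one criterion for the largest eigenvalue is standard \citep{bgn11}. Reading an overlap from the slope of an eigenvalue is the Hellmann--Feynman principle, combined with the convexity argument known as Griffiths' lemma; \citet{luli} use a related device for spectral initialization. Replacing the masked signal by its mean follows \citet{nadakuditi} and \citet{dls16}. What we have not seen elsewhere is the splitting of the masked noise along a different direction in each sample. It restores exact independence, and its error is controlled by the same one-line estimate that handles the signal.

The splitting uses the Gaussian noise in the model of \citet{ipsen}. The theorems of \citet{dls16,dls20} ask more of $a$, but they also cover non-Gaussian noise and several components, and they give almost sure limits. The experiments of \citet{ipsen} compare Eq.~\eqref{eq:two} with fits of probabilistic PCA, including a fit with two components. Those comparisons are empirical. The statement proved here is the one derived in their appendix.

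\section*{Appendix A: Proof of the learning curves}
We first treat data with an independent signal column, which includes complete data, and then bring missing data into that form.

Random quantities converge in probability, and $o(1)$ is meant in the same sense. For matrices, $\|\cdot\|$ is the operator norm and $A\simeq A'$ means $\|A-A'\|\to0$. Put
\[
\gamma=1/\alpha,\qquad \lambda_+=(1+\sqrt\gamma)^2,\qquad P=I-aa^\top .
\]
Call a vector or matrix with $N$ rows \emph{standard} if its entries are $N^{-1/2}$ times independent copies of one fixed variable with mean $0$, variance $1$ and finite fourth moment. We use two classical facts about a standard $N\times D$ matrix $W$; see also \citet[Chapters~3 and~5]{bs}.
\begin{enumerate}
\item[(F1)] $\|W\|^2\to\lambda_+$ \citep{ybk}.
\item[(F2)] The empirical eigenvalue distribution of $WW^\top$ converges weakly to a law $\mu$ whose support has right endpoint $\lambda_+$, and for $\lambda>\lambda_+$,
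\[
g(\lambda):=\int\frac{d\mu(x)}{\lambda-x}
=\frac{\lambda+1-\gamma-\sqrt{(\lambda+1-\gamma)^2-4\lambda}}{2\lambda}
\]
\citep{mp}.
\end{enumerate}
Thus $g$ decreases from $1/(1+\sqrt\gamma)$ to $0$ and solves $\lambda=1/g+\gamma/(1-g)$. Define
\[
L(\tau)=
\begin{cases}
\lambda_+ & 0<\tau\le1+\sqrt\gamma,\\[1mm]
\tau+\dfrac{\gamma\tau}{\tau-1} & \tau>1+\sqrt\gamma .
\end{cases}
\]
The second branch is the inverse of the increasing function $1/g$. Hence, for $\lambda>\lambda_+$ and $\tau>0$,
\begin{equation}\label{eq:sign}
\tau g(\lambda)-1\quad\text{and}\quad L(\tau)-\lambda\quad\text{have the same sign.}
\end{equation}
The branches meet at $1+\sqrt\gamma$, where the slope $1-\gamma/(\tau-1)^2$ of the second vanishes. So $L$ is differentiable everywhere, and
\begin{equation}\label{eq:slope}
\frac{\tau L'(\tau)}{L(\tau)}=\rho_\alpha(\tau-1),\qquad\tau\ge1.
\end{equation}
Indeed, with $s=\tau-1$, both sides equal $(1-\gamma/s^2)/(1+\gamma/s)$ if $s>\sqrt\gamma$, and $0$ otherwise.

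\begin{lemma}\label{lem:column}
Fix $\tau\ge1$ and suppose that
\[
X\simeq B+\sqrt\tau\,ua^\top,\qquad Ba=0,\qquad B\simeq WP,
\]
where $W$ is a standard $N\times D$ matrix and $u$ is a standard vector independent of $B$. If the unit vector $\hat a$ maximizes $\|X\hat a\|$, then $R^2=(\hat a\cdot a)^2\to\rho_\alpha(\tau-1)$.
\end{lemma}

\begin{proof}
\emph{The largest eigenvalue.} The eigenvalues of $WPW^\top=WW^\top-(Wa)(Wa)^\top$ interlace those of $WW^\top$, and the singular values of $B$ differ from those of $WP$ by at most $\|B-WP\|$. So the eigenvalue distribution of $BB^\top$ tends to $\mu$. In particular $\|B\|^2\ge\lambda_+-o(1)$. Since $\|B\|\le\|W\|+o(1)$, (F1) gives $\|B\|^2\to\lambda_+$.

Fix $\lambda>\lambda_+$ and work on the event $\|B\|^2\le(\lambda+\lambda_+)/2$, which depends only on $B$ and has probability tending to one. There $Q=(\lambda I-BB^\top)^{-1}$ is positive definite with bounded norm. Given $B$, the form $u^\top Qu$ has mean $N^{-1}\tr Q$ and variance at most $CN^{-2}\tr Q^2=O(1/N)$, where $C$ depends only on the fourth moment of $\sqrt N u_1$. Hence $u^\top Qu\to g(\lambda)$.

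For $\theta>0$, conjugating $\lambda I-BB^\top-\theta uu^\top$ by $Q^{1/2}$ shows that
\[
\|BB^\top+\theta uu^\top\|<\lambda\quad\Longleftrightarrow\quad\theta\,u^\top Qu<1 .
\]
By Eq.~\eqref{eq:sign}, with probability tending to one, this norm is below $\lambda$ if $\lambda>L(\theta)$ and at least $\lambda$ if $\lambda_+<\lambda<L(\theta)$. It is also at least $\|B\|^2\to\lambda_+$. As $Ba=0$, we conclude that
\begin{equation}\label{eq:top}
\|B+\sqrt\theta\,ua^\top\|^2=\|BB^\top+\theta uu^\top\|\longrightarrow L(\theta)\qquad\text{for every }\theta>0 .
\end{equation}

\emph{The overlap.} For fixed $t>0$ let $T=P+\sqrt t\,aa^\top$. Then $XT\simeq B+\sqrt{t\tau}\,ua^\top$. Since $\hat a$ is a top eigenvector of $X^\top X$, we have $X^\top X\succeq\|X\|^2\hat a\hat a^\top$, and therefore $\|XT\|\ge\|X\|\,\|T\hat a\|$. By Eq.~\eqref{eq:top},
\[
1+(t-1)R^2=\|T\hat a\|^2\le\frac{\|XT\|^2}{\|X\|^2}\longrightarrow\frac{L(t\tau)}{L(\tau)} .
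\]
Taking $t=1\pm h$ with $0<h<1$ gives
\[
\frac{L(\tau)-L(\tau-h\tau)}{hL(\tau)}-o(1)\le R^2\le\frac{L(\tau+h\tau)-L(\tau)}{hL(\tau)}+o(1).
\]
As $h\to0$, both quotients tend to $\rho_\alpha(\tau-1)$ by Eq.~\eqref{eq:slope}.
\end{proof}

For complete data the noise matrix $W$ is Gaussian, so $Wa$ is independent of $B=WP$. The lemma then applies with $\tau=1+S$ and gives Eq.~\eqref{eq:one}.

\subsection*{Splitting samples with missing data}
One estimate controls all the errors caused by the mask.

\begin{lemma}\label{lem:average}
For each $N$, let $y_1,\dots,y_N\in\mathbb R^D$ be i.i.d.\ with $\|y_n\|\le2$, and suppose that $y_1\cdot y_2\to0$. Let $\zeta\sim\mathcal N(0,I_N)$ be independent of them. Then the matrix $Y$ with rows $\zeta_ny_n^\top/\sqrt N$ satisfies $Y\simeq0$.
\end{lemma}

\begin{proof}
Separating the terms with $n=k$ and using bounded convergence,
\[
\E\|Y\|^4\le\E\tr\big[(YY^\top)^2\big]=\frac1{N^2}\sum_{n,k}\E\big[\zeta_n^2\zeta_k^2(y_n\cdot y_k)^2\big]\le\frac{48}{N}+\E\big[(y_1\cdot y_2)^2\big]\to0.\qedhere
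\]
\end{proof}

\begin{proof}[Proof of the Theorem]
Let $X$ and $W$ have rows $(s_n\odot x_n)^\top/\sqrt{pN}$ and $(s_n\odot\epsilon_n)^\top/\sqrt{pN}$. Then $\hat a$ maximizes $\|X\hat a\|$, and $W$ is standard.

\emph{Splitting.} Put
\[
c_n=s_n\odot a,\qquad e_n=\frac{c_n}{\|c_n\|},\qquad \xi_n=e_n\cdot\epsilon_n,\qquad b_n=s_n\odot\epsilon_n-\xi_ne_n .
\]
If $c_n=0$, take instead $e_n=0$ and $\xi_n=a\cdot\epsilon_n$. Let $B$ have rows $b_n^\top/\sqrt{pN}$. Since $a\cdot e_n=\|c_n\|$, we have $a\cdot b_n=c_n\cdot\epsilon_n-\xi_n\|c_n\|=0$. Thus $Ba=0$.

Given the masks, the pairs $(\xi_n,b_n)$ are independent centered Gaussian vectors, and $\xi_n$ has variance one. The covariance of $\xi_n$ with $b_n$ is $s_n\odot e_n-e_n=0$; in the case $c_n=0$ it is $s_n\odot a=0$. So the law of $\xi=(\xi_n)$, given the masks and $B$, is always $\mathcal N(0,I_N)$. It follows that $\xi$ and $z=(z_n)$ are independent $\mathcal N(0,I_N)$ vectors, jointly independent of the masks and $B$.

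\emph{Averaging.} The sums
\[
\|c_1\|^2=a\cdot c_1=\sum_ds_{1d}a_d^2,\qquad c_1\cdot c_2=\sum_ds_{1d}s_{2d}a_d^2
\]
have means $p$ and $p^2$, and variances at most $2m\sum_da_d^4\le2m\|a\|_\infty^2\to0$. They therefore converge to their means, which also gives $a\cdot e_1\to\sqrt p$ and $e_1\cdot e_2\to p$. Consequently
\[
(e_1-\sqrt p\,a)\cdot(e_2-\sqrt p\,a)\to0,\qquad (c_1-pa)\cdot(c_2-pa)\to0 .
\]
Lemma~\ref{lem:average} thus applies to the last term in each of the identities
\begin{align}
s_n\odot\epsilon_n&=b_n+\sqrt p\,\xi_na+\xi_n(e_n-\sqrt p\,a),\label{eq:noise}\\
s_n\odot x_n&=s_n\odot\epsilon_n+p\sqrt S\,z_na+\sqrt S\,z_n(c_n-pa).\label{eq:signal}
\end{align}
Dividing by $\sqrt{pN}$ and stacking the rows, we obtain
\[
W\simeq B+\frac{\xi}{\sqrt N}\,a^\top,\qquad X\simeq B+\frac{\xi+\sqrt{pS}\,z}{\sqrt N}\,a^\top .
\]
The first relation gives $WP\simeq BP=B$. In the second, $\xi+\sqrt{pS}\,z$ is independent of $B$ and has i.i.d.\ $\mathcal N(0,1+pS)$ entries. Lemma~\ref{lem:column} with $\tau=1+pS$ yields $R^2\to\rho_\alpha(pS)$, which is Eq.~\eqref{eq:two}. Convergence in mean follows from $0\le R^2\le1$.
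\end{proof}

It remains to verify the example of Section~\ref{sec:condition}, which belongs to the setting of \citet{cheng}. For $a=(1,0,\dots,0)$ we have $X=WP+(Xa)a^\top$ exactly. The first column $Xa$ is independent of $WP$ and is $\sqrt{1+S}$ times a standard vector. Lemma~\ref{lem:column} then gives $R^2\to\rho_\alpha(S)$ for every $m<1$.

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2007)]{bmp}
Bai, Z.~D., Miao, B.~Q., and Pan, G.~M. On asymptotics of eigenvectors of large sample covariance matrix. \emph{Annals of Probability}, 35:1532--1572, 2007.

\bibitem[Bai and Silverstein(2010)]{bs}
Bai, Z.~D. and Silverstein, J.~W. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2nd edition, 2010.

\bibitem[Baik et~al.(2005)]{bbp}
Baik, J., Ben~Arous, G., and P\'ech\'e, S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability}, 33:1643--1697, 2005.

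\bibitem[Benaych-Georges and Nadakuditi(2011)]{bgn11}
Benaych-Georges, F. and Nadakuditi, R.~R. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Advances in Mathematics}, 227:494--521, 2011.

\bibitem[Benaych-Georges and Nadakuditi(2012)]{bgn12}
Benaych-Georges, F. and Nadakuditi, R.~R. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{Journal of Multivariate Analysis}, 111:120--135, 2012.

\bibitem[Biehl and Mietzner(1993)]{biehl}
Biehl, M. and Mietzner, A. Statistical mechanics of unsupervised learning. \emph{Europhysics Letters}, 24:421--426, 1993.

\bibitem[Cheng et~al.(2026)]{cheng}
Cheng, H., Li, H., Yin, Y., and Zhang, Z. Limiting eigen-structure of spiked sample covariance matrices under missing observations. arXiv:2608.09135, 2026.

\bibitem[Dobriban et~al.(2016)]{dls16}
Dobriban, E., Leeb, W., and Singer, A. PCA from noisy, linearly reduced data: the diagonal case. arXiv:1611.10333, 2016.

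\bibitem[Dobriban et~al.(2020)]{dls20}
Dobriban, E., Leeb, W., and Singer, A. Optimal prediction in the linearly transformed spiked model. \emph{Annals of Statistics}, 48:491--513, 2020. arXiv:1709.03393.

\bibitem[Gj{\o}lbye et~al.(2026)]{gjolbye}
Gj{\o}lbye, A., Kargaard, E., Kargaard, I., Skerath, L., Nassar, H., and Hansen, L.~K. Missing-data-induced phase transitions in spectral partial least squares. arXiv:2601.21294, 2026.

\bibitem[Hotelling(1933)]{hotelling}
Hotelling, H. Analysis of a complex of statistical variables into principal components. \emph{Journal of Educational Psychology}, 24:417--441, 1933.

\bibitem[Hoyle and Rattray(2007)]{hoyle}
Hoyle, D.~C. and Rattray, M. Statistical mechanics of learning multiple orthogonal signals: asymptotic theory and fluctuation effects. \emph{Physical Review E}, 75:016101, 2007.

\bibitem[Ipsen and Hansen(2019)]{ipsen}
Ipsen, N.~B. and Hansen, L.~K. Phase transition in PCA with missing data: Reduced signal-to-noise ratio, not sample size! In \emph{Proceedings of the 36th International Conference on Machine Learning}, PMLR 97:2951--2960, 2019. arXiv:1905.00709.

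\bibitem[Lu and Li(2017)]{luli}
Lu, Y.~M. and Li, G. Phase transitions of spectral initialization for high-dimensional nonconvex estimation. arXiv:1702.06435, 2017.

\bibitem[Marchenko and Pastur(1967)]{mp}
Marchenko, V.~A. and Pastur, L.~A. Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik}, 1:457--483, 1967.

\bibitem[Nadakuditi(2014)]{nadakuditi}
Nadakuditi, R.~R. OptShrink: An algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. \emph{IEEE Transactions on Information Theory}, 60:3002--3018, 2014. arXiv:1306.6042.

\bibitem[Nadler(2008)]{nadler}
Nadler, B. Finite sample approximation results for principal component analysis: a matrix perturbation approach. \emph{Annals of Statistics}, 36:2791--2817, 2008.

\bibitem[Paul(2007)]{paul}
Paul, D. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica}, 17:1617--1642, 2007.

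\bibitem[Pearson(1901)]{pearson}
Pearson, K. On lines and planes of closest fit to systems of points in space. \emph{Philosophical Magazine}, 2:559--572, 1901.

\bibitem[Yin et~al.(1988)]{ybk}
Yin, Y.~Q., Bai, Z.~D., and Krishnaiah, P.~R. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probability Theory and Related Fields}, 78:509--521, 1988.

\end{thebibliography}
\end{document}
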